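# The Effective Depth of DECONET: Step-Size Ratios and Sharp Generalization Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfolding network DECONET learns an $N\times n$ analysis operator shared by $L$ layers, each of which has two prescribed step sizes. We ask whether the relation between these step sizes affects the number of training samples needed. We introduce an effective depth $L_{\rm eff}$, between $\log(1+L)$ and $L$, which measures how much their ratio oscillates, and we bound the generalization error on $s$ samples by a multiple of $\sqrt{NnL_{\rm eff}/s}$. For a monotone ratio, this replaces $L$ by $\log L$ in the known bound. We then construct step sizes that attain our bound, for every effective depth above a logarithmic threshold. In particular, the known rate $\sqrt{NnL/s}$ is optimal in all four parameters, although each layer is nonexpansive in a suitable norm. Merely reordering the layers can reduce the sample complexity from order $NnL$ to order at most $Nn\log L$.

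## I. Introduction

In *Compressed Sensing* (CS), a signal $x\in\mathbb R^n$ has to be estimated from measurements $y=Ax+e\in\mathbb R^m$ with $m<n$. *Deep unfolding* [1] builds a trainable decoder by running $L$ iterations of a recovery algorithm and learning some of its ingredients. Kouni and Panagakis [2] unfolded an analysis-$\ell_1$ method of Becker, Candès and Grant [3]. Their network, DECONET, learns a redundant operator $W\in\mathbb R^{N\times n}$. They give a generalization error bound of order $\sqrt{NnL/s}$ and leave its tightness open.

The factor $L$ is puzzling. All layers share $W$, and all step sizes satisfy the usual stability conditions. Under such conditions, unfolded ISTA pays only $\log L$ [4]. One might therefore blame the proof.

There is, however, a structural difference. An ISTA layer has one step size. A DECONET layer has two: $t_k^1$ for the analysis coefficients and $t_k^2$ for the measurements. Neither is learned, and the hypotheses of [2] constrain them separately. This suggests a question that, to our knowledge, has not been considered:

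*Does the sample complexity depend on how the two step sizes vary relative to each other?*

We show that their ratio can change the dependence on depth exponentially. Our contributions are the following.

1. In Section III we define the effective depth $L_{\rm eff}$, which depends only on the ratios $t_k^1/t_k^2$.
2. In Section IV we bound the generalization error by a multiple of $\sqrt{NnL_{\rm eff}/s}$ (Theorem IV.4). For admissible geometric step sizes, the type used in the experiments of [2], this is $\sqrt{Nn\log(1+L)/s}$.
3. In Section V we prove matching lower bounds for every normalized measurement matrix with four singular values at least one (Theorem V.6). They cover both the generalization error and the number of samples needed by any learning rule.

| Network | Depth factor in the upper bound | Matching lower bound given |
|---|---|---|
| ISTA-net [4] | $\sqrt{\log L}$ | No |
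| ADMM-DAD [5] | $\sqrt L$ | No |
| DECONET [2] | $\sqrt L$ | No |
| DECONET (this paper) | $\sqrt{L_{\rm eff}}$ | Yes, for the worst schedule of given effective depth |

*Table I. Dependence on depth for some unfolding networks with shared weights.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $[M]=\{1,\dots,M\}$. The $j$th entry of a vector $x_k$ is $x_{k,j}$, and $[\,\cdot\,;\cdot\,]$ denotes vertical stacking. Truncation $\mathcal T(t,\tau)=\operatorname{sign}(t)\min\{|t|,\tau\}$ and soft thresholding $\mathcal S(t,\tau)=t-\mathcal T(t,\tau)$ act entrywise. We call $t$ the *pre-activation* and $\tau$ the *level*. Finally, $\mathcal B_\Lambda=\{W\in\mathbb R^{N\times n}:\|W\|\le\Lambda\}$.

## II. Related Work: From Stable Iterations to Bit Extraction

### A. Upper Bounds for Unfolding Networks

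The bounds in [2], [4]–[7] combine a Lipschitz estimate in the parameters with covering numbers; see [8] for a recent survey and [9] for a norm-based approach. A polynomial Lipschitz constant gives $\sqrt{\log L}$, and an exponential one gives $\sqrt L$. We follow the same route. The framework of [6] allows layer-dependent step sizes and thresholds, but it uses one step size per layer and the Euclidean norm throughout. DECONET is a variable-metric method. Charging for changes of metric is standard in the convergence theory of such methods [10], and we adapt that idea.

### B. Lower Bounds and Instability

For networks with freely chosen weights, lower bounds of order (parameters)$\times$(depth) come from *bit extraction*: many labels are stored in one real weight and decoded by an expanding map. This is known for feedforward networks [11], recurrent networks [12], [13] and looped networks [14]. We borrow the principle. Those constructions use weights that expand directly, which DECONET does not offer, since each of its layers is a short proximal gradient step for a convex problem.

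Switching between stable systems can create instability [15], and Nesterov's method can be exponentially unstable on convex functions [16]. The instability constructed here uses no momentum. Its source is the ratio of the step sizes.

## III. DECONET and Its Effective Depth

Fix $m<n<N$, a smoothing parameter $\mu>1$, a noise parameter $\varepsilon\ge0$, and $\Lambda,B>0$. A *schedule* consists of numbers $t_k^1,t_k^2,\theta_k\in(0,1]$ with $t_0^1=t_0^2=\theta_0=1$. Put

$$a_k=\frac{t_k^1}{\mu\theta_k},\qquad b_k=\frac{t_k^2}{\mu\theta_k}.$$

These are the quantities $c_{1,k},c_{2,k}$ of [2]. The schedule is *admissible* if it meets the conditions imposed there:

$$a_k\le1,\qquad b_k\le1,\qquad a_k\Lambda^2\le1,\qquad b_k\|A\|^2\le1 .$$

For $k=0$ these require $\Lambda^2\le\mu$ and $\|A\|^2\le\mu$, which we assume throughout.

Let $K=[W;-A]$ and $C_k=\operatorname{diag}(a_k\mathrm{Id}_N,b_k\mathrm{Id}_m)$, and define $\Pi_k([z^1;z^2])=[\mathcal T(z^1,a_k);\mathcal S(z^2,b_k\varepsilon)]$. After dividing the dual variables by $\mu$, Algorithm 1 of [2] starts from $z_0=u_0=0$ and computes

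$$\tilde z_k=(1-\theta_k)u_k+\theta_kz_k,\qquad x_k=A^Ty+K^T\tilde z_k,\tag{1}$$

$$z_{k+1}=\Pi_k\big(\tilde z_k-C_k(Kx_k+[0;y])\big),\tag{2}$$

$$u_{k+1}=(1-\theta_k)u_k+\theta_kz_{k+1}.\tag{3}$$

The decoder is $h_W(y)=\psi(x_L)$, where $\psi$ is the projection onto the ball of radius $B$. As in [2], the truncation level in layer $k$ is $a_k$.

Let $r_k=t_k^1/t_k^2=a_k/b_k$. For an interval $I\subset\{0,\dots,L-1\}$, set

$$V^\pm(I)=\sum_{k,k+1\in I}\Big(\pm\log\frac{r_{k+1}}{r_k}\Big)_+,\qquad \operatorname{osc}(I)=\min\{V^+(I),V^-(I)\}.$$

The *effective depth* of the schedule is

$$L_{\rm eff}=\min_{\mathcal P}\sum_{I\in\mathcal P}\big(\log(1+|I|)+\operatorname{osc}(I)\big),\tag{4}$$

where $\mathcal P$ ranges over the partitions of $\{0,\dots,L-1\}$ into intervals.

We always have $\log(1+L)\le L_{\rm eff}\le L\log2$. The lower value is attained whenever $r_k$ is monotone, however irregular $t_k^1$, $t_k^2$ and $\theta_k$ may be individually. If $r_k$ consists of $q$ monotone stretches, then $L_{\rm eff}\le q\log(1+L/q)$.

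## IV. Generalization Analysis: Upper Bounds

In this section the schedule is any admissible one.

### A. Hypothesis Class

Let $\mathcal H^L=\{h_W:W\in\mathcal B_\Lambda\}$. We call a distribution of pairs $(x,y)$ *bounded* if $\|x\|,\|y\|\le B$ almost surely. The true loss is $\mathcal L(h)=\mathbb E\|h(y)-x\|^2$, and $\hat{\mathcal L}(h)$ is the corresponding average over $s$ independent samples.

### B. Boundedness of the Layers

Set $G_k=\mathrm{Id}-C_kKK^T$ and $\Phi=(e\mu)^{6L_{\rm eff}}$.

**Lemma IV.1.** *Let $W\in\mathcal B_\Lambda$, let $D_k$ be diagonal matrices with entries in $[0,1]$, and let $f_k$ be arbitrary vectors. Replace (2) by $z_{k+1}=D_k(G_k\tilde z_k+f_k)$. Then*

$$\|\tilde z_k\|\le\Phi\sum_{i<k}\|f_i\|\qquad(k\le L).$$

*Proof.* The term $f_i$ contributes vectors of norm at most $\|f_i\|$ to $z_{i+1}$ and $u_{i+1}$. By linearity, it suffices to show that without forcing, $\max\{\|z_k\|,\|u_k\|\}$ grows by a factor at most $\Phi$ over any run of consecutive layers.

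First consider a run inside an interval $I$. Put $\ell=\mu|I|$, and let $\hat r_k$ be the point of $[\ell^{-2},\ell^2]$ nearest to $r_k$. Define

$$|z|_k^2=\|z^1\|^2+\hat r_k\|z^2\|^2 .$$

The operator norm of $G_k$ with respect to $|\cdot|_k$ is the spectral norm of

$$\begin{pmatrix}\mathrm{Id}-a_kWW^T& a_k\hat r_k^{-1/2}WA^T\\ b_k\hat r_k^{1/2}AW^T&\mathrm{Id}-b_kAA^T\end{pmatrix}.$$

If $\hat r_k=r_k$, this matrix is $\mathrm{Id}-C_k^{1/2}KK^TC_k^{1/2}$. Its norm is at most $1$, because $\|C_k^{1/2}K\|^2\le a_k\Lambda^2+b_k\|A\|^2\le2$.

If $r_k>\ell^2$, then $b_k\le\ell^{-2}$. If $r_k<\ell^{-2}$, then $a_k\le\ell^{-2}$. In either case $a_k\hat r_k^{-1/2}$ and $b_k\hat r_k^{1/2}$ are both at most $1/\ell$. The diagonal blocks have norm at most $1$, and $\|WA^T\|\le\mu$. Hence the matrix has norm at most $1+1/|I|$.

The matrix $D_k$ is nonexpansive in $|\cdot|_k$, and (1) and (3) form convex combinations. Thus layer $k$ multiplies $\max\{|z|_k,|u|_k\}$ by at most $1+1/|I|$. The product of these factors over the run is at most $e$.

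Passing from $|\cdot|_k$ to $|\cdot|_{k+1}$ costs a factor $\max\{1,\hat r_{k+1}/\hat r_k\}^{1/2}$. The upward and downward variations of $\log\hat r_k$ over the run are at most $V^+(I)$ and $V^-(I)$, respectively, and they differ by at most $4\log\ell$. So the upward variation is at most $\operatorname{osc}(I)+4\log\ell$. Conversion to the Euclidean norm costs a factor $\ell$ at each end. The total growth is therefore at most

$$e\,(\mu|I|)^4e^{\operatorname{osc}(I)/2}\le(e\mu)^{6(\log(1+|I|)+\operatorname{osc}(I))}.$$

Multiplying over an optimal partition in (4) completes the proof. ∎

Each coordinate of $\Pi_k$ is nondecreasing and $1$-Lipschitz. Hence, for any $z,z'$,

$$\Pi_k(z)-\Pi_k(z')=D(z-z')\tag{5}$$

with a diagonal matrix $D$ whose entries lie in $[0,1]$.

**Lemma IV.2.** *The iterates (1)–(3) satisfy $\|\tilde z_k\|\le3\mu L\Phi\|y\|$ for $k\le L$.*

*Proof.* Since $\Pi_k(0)=0$, identity (5) allows us to apply Lemma IV.1 with $f_k=-C_k(KA^Ty+[0;y])$. From $\|K\|\le\sqrt{2\mu}$ and $\|C_k\|\le1$ we get $\|f_k\|\le3\mu\|y\|$. ∎

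### C. Lipschitz Continuity in the Analysis Operator

**Theorem IV.3.** *For all $W,W'\in\mathcal B_\Lambda$ and all $y$,*

$$\|h_W(y)-h_{W'}(y)\|\le18\mu^2L^2\Phi^2\,\|y\|\,\|W-W'\|.$$

*Proof.* Mark the quantities belonging to $W'$ with a prime. By (5), the differences of the iterates satisfy the recursion of Lemma IV.1 with

$$f_k=-C_k\big((KK^T-K'K'^T)\tilde z_k'+(K-K')A^Ty\big).$$

We have $\|KK^T-K'K'^T\|\le2\sqrt{2\mu}\,\|W-W'\|$, so Lemma IV.2 gives

$$\|f_k\|\le10\mu^{3/2}L\Phi\|y\|\,\|W-W'\|.$$

Moreover,

$$\|x_L-x_L'\|\le\sqrt{2\mu}\,\|\tilde z_L-\tilde z_L'\|+\|W-W'\|\,\|\tilde z_L'\|.$$

Apply the two lemmas to the two terms, and use that $\psi$ is nonexpansive. ∎

### D. Covering Numbers and Generalization Error Bounds

**Theorem IV.4.** *There is an absolute constant $C$ with the following property. For every admissible schedule, every bounded distribution and every $q>0$, with probability at least $1-e^{-q}$,*

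$$\sup_{h\in\mathcal H^L}|\mathcal L(h)-\hat{\mathcal L}(h)|\le CB^2\sqrt{\frac{Nn\,L_{\rm eff}\log(e\mu)+q}{s}}.$$

*Proof.* Let $\mathcal F$ be the class of losses divided by $B^2$. Its members take values in $[0,4]$. Hoeffding's and Dudley's inequalities [17] bound the expected uniform deviation over $\mathcal F$ by

$$\frac{C}{\sqrt s}\Big(1+\int_0^4\sqrt{\log\mathcal N(\mathcal F,\|\cdot\|_\infty,t)}\,dt\Big),$$

where $\mathcal N$ denotes covering numbers. The volume estimate gives $\mathcal N(\mathcal B_\Lambda,\|\cdot\|,t)\le(1+2\Lambda/t)^{Nn}$. The loss is $4B$-Lipschitz in the output, so Theorem IV.3 yields

$$\log\mathcal N(\mathcal F,\|\cdot\|_\infty,t)\le Nn\log\big(1+144\Lambda\mu^2L^2\Phi^2/t\big).$$

Since $\Lambda\le\sqrt\mu$ and $\log(1+L)\le L_{\rm eff}$, the integral is at most $C\sqrt{NnL_{\rm eff}\log(e\mu)}$. By the bounded differences inequality, the deviation exceeds its mean by more than $4\sqrt{q/(2s)}$ with probability at most $e^{-q}$. ∎

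## V. Generalization Analysis: Lower Bounds

In this section $N>n\ge16$, and $A$ has at least four singular values that are at least $1$. All constants depend only on $\mu,\Lambda,B$.

The operator $W$ will have two parts. Four rows, driven by a periodic schedule, iterate an expanding map of two intervals. The other rows store order $Nn$ real numbers and pass the one selected by the input to those four rows, which decode one of its bits.

### A. Setup

Until the last step we take $\varepsilon=0$ and $\theta_k=1$. Rotating $\mathbb R^n$ preserves $\mathcal B_\Lambda$, so we may assume

$$A^TA=\operatorname{diag}(\sigma_j^2),\qquad \sqrt\mu\ge\sigma_1\ge\dots\ge\sigma_n=0,\qquad\sigma_4\ge1.$$

Let $y=A\bar x$ and write $\zeta_k=z_k^1$. Then $\zeta_0=0$, $x_0=A^TA\bar x$, and (1)–(3) become

$$\begin{aligned}\zeta_{k+1}&=\mathcal T(\zeta_k-a_kWx_k,a_k),\\ x_{k+1}&=x_k+W^T(\zeta_{k+1}-\zeta_k)-b_kA^TA(x_k-\bar x).\end{aligned}\tag{6}$$

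We describe layer $k$ by the pair $(a_k,\beta_k)$, where $\beta_k=b_k\sigma_1^2$. Layer $0$ is necessarily $(1/\mu,\sigma_1^2/\mu)$. For later layers, every pair in $(0,1/\mu]^2$ is admissible.

**Lemma V.1.** *For all $k$ and $j$, $\;|x_{k,j}|\le\mu|\bar x_j|+2\|We_j\|_1$.*

*Proof.* Put $o_k=x_{k,j}-(W^T\zeta_k)_j$. By (6), $o_{k+1}$ is a convex combination of $o_k$ and $\bar x_j-(W^T\zeta_k)_j$. The claim follows from $|o_0|\le\mu|\bar x_j|$ and $\|\zeta_k\|_\infty\le1$. ∎

### B. Four Rows That Stretch and Fold

Define $g,\alpha,\gamma\in\mathbb R^4$ by

$$g=Q\big(1,\tfrac12,\tfrac14,\tfrac16\big),\qquad(\alpha_ig_i)_{i=1}^4=(20\mu,-40\mu,40\mu,1-20\mu),\qquad\gamma=\alpha-\frac{g}{\|g\|^2}.$$

Fix $Q\ge1$ so large that $\|\alpha\|\le\min\{1,\Lambda\}/10$. Since $\langle\alpha,g\rangle=1$, the vector $\gamma$ is the projection of $\alpha$ onto $g^\perp$. It is nonzero because the entries of $\alpha$ have both signs. The matrix $R\in\mathbb R^{4\times2}$ with columns $\alpha,\gamma$ satisfies

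$$\|R\|\le\Lambda/2,\qquad R^Tg=(1,0)^T,\qquad g\in\operatorname{range}R.$$

The first four rows of $W$ will be $\alpha_ie_1+\gamma_ie_n$. They couple a measured direction to a direction in $\ker A$. We first study them in isolation, as a system that we call the *register*. It has a state $(w,\xi)\in\mathbb R\times\mathbb R^4$, an output $X\in\mathbb R^2$, and a constant input $c$. A layer $(a,\beta)$ acts by

$$X=(w,0)^T+R^T\xi,\qquad\xi^+=\mathcal T(\xi-aRX,a),\qquad w^+=w-\beta(X_1-c)+d.\tag{7}$$

The *disturbance* $d$ may change from layer to layer. It will account for the other rows of $W$.

For small $\nu,\rho>0$ and integers $T,T'$, put $\tau=Q\nu$ and define two sequences of layers:

- A *period* consists of $T$ layers $(1/\mu,\rho)$, then one layer $(\tau,\rho)$, then one layer $(\rho,1/\mu)$.
- The *readout* consists of one layer $(1/\mu,\rho)$, then $T'$ layers $(\tau,1/\mu)$.

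Finally, set

$$I_-=[2.5\nu,3.5\nu],\qquad I_+=[4.5\nu,5.5\nu],\qquad\vartheta=\nu\|\gamma\|^2/\mu .$$

**Lemma V.2.** *There are constants $T',\nu,T,\rho$, with $\rho\le\tau<1/\mu$ and $5\sqrt\mu\,\nu\le B$, such that the following statements hold for all $c\in[0,4\nu]$.*

*(i) Suppose a period starts with $w\in I_\pm$ and $\|\xi\|_\infty\le\rho$, and its vector of disturbances satisfies $\|\mathbf d\|_\infty\le\rho$. Then it ends in the state $(F_\pm(w,\xi,c,\mathbf d),-\rho\mathbf 1)$, where $F_\pm$ is affine and*

$$\big|F_\pm(w,\xi,c,\mathbf d)-\big(w+c/\mu\mp20(w-(4\pm1)\nu)\big)\big|\le\nu/2.\tag{8}$$

*(ii) Under the same conditions, the readout ends with $\|X-(c,-(4\pm1)\vartheta)^T\|\le0.55\,\vartheta$.*

*(iii) Start from $(\sigma_1^2c,0)$, and apply layer $0$ followed by any three layers with $\beta=\rho$, without disturbances. Then the final $w$ is at least $c-\nu/4$.*

*Proof.* We choose the constants in the order listed. For (i) and (ii), we first take $\rho=0$, so that the initial $\xi$ and the disturbances vanish.

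*Readout.* For small $\nu$, the first layer gives $\xi=-w\alpha/\mu$. At this point $\|\xi\|_\infty<\tau$ and $|X_1-c|\le10\nu$. In each later layer $X=O(\nu)$, so $\xi$ moves by at most $\tau\|RX\|=O(\nu^2)$. Up to an error $O(\nu^2)$, each such layer therefore multiplies $X_1-c$ by $1-1/\mu$ and leaves $X_2=-w\|\gamma\|^2/\mu$ unchanged. Choose $T'$ with

$$10(1-1/\mu)^{T'}\le\|\gamma\|^2/(100\mu).$$

Then choose $\nu$ so small that the final output is within $\vartheta/40$ of $(c,-\vartheta w/\nu)^T$. We also require $7Q\nu<1/\mu$ and $5\sqrt\mu\,\nu\le B$. Since $|w/\nu-(4\pm1)|\le1/2$, this gives (ii) at $\rho=0$ with $0.525$ in place of $0.55$.

*Period.* The value $w$ stays constant until the last layer, and $X=R^T(\xi+wg)$. In the absence of truncation, after $k\le T$ layers we have

$$\xi+wg=(\mathrm{Id}-RR^T/\mu)^k\,wg.$$

This formula gives $\|\xi\|\le w\|g\|<7Q\nu<1/\mu$, so indeed no truncation occurs. The right side tends to zero because $g\in\operatorname{range}R$.

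As $T\to\infty$, the pre-activation in the layer $(\tau,\rho)$ thus tends to $-wg$, uniformly for $w\in I_-\cup I_+$. Each $wg_i$ is at distance at least $Q\nu/12$ from $\tau$. In the limit, this layer produces

$$\xi_i=-\min\{wg_i,\tau\}<-Q\nu/3$$

and

$$X_1=\sum_{i=1}^4\alpha_ig_i\,(w-\tau/g_i)_+=\begin{cases}20\mu(3\nu-w),&w\in I_-,\\20\mu(w-5\nu),&w\in I_+.\end{cases}$$

The last layer replaces $w$ by $w-(X_1-c)/\mu$. Fix $T$ so large that (8) holds with $\nu/4$, every pre-activation stays away from plus and minus its level, and those of the last layer are negative.

*Positive $\rho$.* All pre-activations and outputs are continuous functions of $(\rho,w,\xi,c,\mathbf d)$ on a compact set. For small $\rho$, each truncation in a period therefore acts by the same affine piece throughout the region in (i), for either sign. The last layer returns $-\rho\mathbf 1$. This proves (i), and continuity gives (ii).

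In (iii), layer $0$ produces a convex combination of $\sigma_1^2c$ and $c$, which is at least $c$. Each of the next three layers changes $w$ by $\rho|X_1-c|$, and $X_1$ is bounded independently of $\rho$. So (iii) also holds for small $\rho$. ∎

These constants are now fixed. Let $\lambda$ be the coefficient of $w$ in $F_-$. By (8), $\lambda\in[20,22]$, while the coefficient of $w$ in $F_+$ lies in $[-20,-18]$. Evaluating (8) at the endpoints shows that each branch sends one endpoint of its interval to a value at most $0$, and the other to a value at least $13\nu$. We record two consequences.

- **(P1)** The image of each branch contains $I_-\cup I_+$.
- **(P2)** A point of $I_\pm$ whose image lies in $I_-\cup I_+$ is at distance at least $\nu/10$ from the endpoints of $I_\pm$.

Define $F(w)=F_\pm(w,-\rho\mathbf 1,c,0)$ for $w\in I_\pm$. This map has a unique fixed point $w^*\in I_-$, which depends continuously on $c$.

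Let $J\ge C_1\log N$ be an integer, where $C_1$ is a large constant, and put

$$\delta=\frac1{NJ^2},\qquad\eta=\lambda^{-J},\qquad\kappa=\eta^6.$$

For large $C_1$ we have $\eta\le\delta^6$, and $NJ\delta=1/J$ is smaller than any prescribed constant. We use these facts repeatedly below.

The schedule begins with the four layers

$$(1/\mu,\sigma_1^2/\mu),\qquad(\delta^2,\rho),\qquad(1/\mu,\rho),\qquad(\delta^3,\rho).\tag{9}$$

It continues with $11J$ periods and ends with the readout. Its length is $L_0\le C_2J$ for a constant $C_2$.

**Lemma V.3.** *Let $(w^\circ,\xi^\circ)$ be the state obtained by applying (9) to $(\sigma_1^2c,0)$ without disturbances. There is $c\in[0,4\nu]$ for which $w^\circ\in I_-$ and $F_-(w^\circ,\xi^\circ,c,0)=w^*$.*

*Proof.* The state depends continuously on $c$, and $\|\xi^\circ\|_\infty\le\delta^3\le\rho$. We have $w^\circ=0$ at $c=0$. By Lemma V.2(iii), $w^\circ>3.5\nu$ at $c=4\nu$. Hence there is an interval of values of $c$ on which $w^\circ$ stays in $I_-$ and travels from its left endpoint to its right endpoint. On this interval, $F_-(w^\circ,\xi^\circ,c,0)-w^*$ changes sign. ∎

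We fix this $c$.

### C. Storing a Table in the Remaining Rows

Let $N'=\lfloor N/8\rfloor$ and $n'=\lfloor n/8\rfloor$, and let $P=(p_{ij})\in[-1,1]^{N'\times n'}$. Put $f_j=e_{j+4}$ for $j\in[n']$, and call these the *auxiliary coordinates*. Put $P_i=\sum_jp_{ij}f_j$ for $i\in[N']$, and set $f_0=f_{n'+1}=P_0=P_{N'+1}=0$.

Let $U$ be the matrix with the following rows, where both signs are used:

$$\delta(1+r/N)\,e_2\pm\eta\,(e_4+f_r-f_{r+1}),\qquad0\le r\le n',\tag{10}$$

$$\delta(1+r/N)\,e_3\pm\big(\eta\,(P_r-P_{r+1})+\kappa e_1\big),\qquad0\le r\le N'.\tag{11}$$

The operator $W(P)$ consists of the four register rows, the rows of $U$, and zero rows. There is enough room, since $8+2n'+2N'\le N$. Each row of $U$ has norm $O(\delta)$. Hence $\|U\|=O(\sqrt N\delta)$ and $W(P)\in\mathcal B_\Lambda$.

In $\Gamma=U^TU$, the cross terms involving $e_2$ or $e_3$ cancel between the two signs. The remaining cross terms involving $e_1$ or $e_4$ telescope to zero. Therefore

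$$\Gamma e_q=\Gamma_{qq}e_q\quad(q=1,2,3,4),\qquad\Gamma_{11}=O(N\kappa^2),\tag{12}$$

and these four diagonal entries do not depend on $P$. The block of $\Gamma$ on the auxiliary coordinates has norm $O(N^2\eta^2)$. Thus the table can reach the register only when a truncation breaks a telescoping sum.

**Lemma V.4.** *For each $(i,j,l)\in[N']\times[n']\times[J]$ there is a vector $\bar x$, independent of $P$ and supported on the first four coordinates, with $\bar x_1=c$ and $\bar x_2,\bar x_3,\bar x_4=O(\delta)$, that has the following properties. When (6) is run with $W(P)$:*

*(i) the coordinates $2,\dots,n-1$ of every $x_k$ together have norm $O(N\delta)$;*

*(ii) $(x_{k,1},x_{k,n})$ is the output of the register started from $(\sigma_1^2c,0)$, with disturbances*

$$d_3=\lambda^{l-11J}p_{ij}+O(N^3\eta^{12}),\qquad d_k=O(N\eta^{12})\quad(k\ne3).$$

*Proof.* Split $\zeta_k$ into its register part $\xi_k$ and the part $\zeta_k^U$ belonging to $U$. The zero rows play no role. Define the truncation correction $E_k$ by

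$$\zeta^U_{k+1}=\zeta_k^U-a_kUx_k+E_k.$$

The contribution of $U$ to $x_{k+1}-x_k$ is then $-a_k\Gamma x_k+U^TE_k$. Put $w_k=x_{k,1}-\langle\alpha,\xi_k\rangle$. Since $Ue_n=0$ and $\sigma_n=0$, equations (6) and (12) show that $(w_k,\xi_k)$ follows (7) with

$$d_k=-a_k\Gamma_{11}x_{k,1}+(U^TE_k)_1.\tag{13}$$

Let $Y_k=\sum_{k'\le k}a_{k'}x_{k'}$. A row $u$ that has not been truncated before layer $k$ has pre-activation $-\langle u,Y_k\rangle$ in that layer.

*Choice of the input.* Let $q\in\{2,3,4\}$. Until a row with nonzero $q$th entry is truncated, we have

$$x_{k+1,q}=(1-a_k\Gamma_{qq}-b_k\sigma_q^2)\,x_{k,q}+b_k\sigma_q^2\,\bar x_q.$$

In this linear recursion, $x_{k,q}$ is $\bar x_q$ times a coefficient independent of $P$. The coefficient is $\sigma_q^2\ge1$ for $k=0$, and it is at least $1-\Gamma_{qq}\ge0$ for $k=1$. It stays nonnegative for $k=2,3$, because $\Gamma_{qq}+\rho\le1$. We can therefore choose $\bar x_2,\bar x_3,\bar x_4>0$ so that the linear recursions give

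$$Y_{1,2}=\frac{\delta N}{N+j-\frac12},\qquad Y_{3,3}=\frac{\delta^2N}{N+i-\frac12},\qquad Y_{1,4}=\frac{\lambda^{l-11J}}{4\pi_j\kappa\eta^3},$$

where $\pi_j=a_2+a_3(1-b_2\sigma_{j+4}^2)\in[1/\mu,2]$. Each $\bar x_q$ is at most $\mu$ times the prescribed value. Hence $\bar x_2,\bar x_3=O(\delta)$. Since $Y_{1,4}=\lambda^{l-2J}/(4\pi_j)$, both $Y_{1,4}$ and $\bar x_4$ are $O(\eta)$.

By Lemma V.1, coordinates $1$ and $n$ of every $x_k$ are $O(1)$, coordinates $2$ and $3$ are $O(N\delta)$, and all others are $O(N\eta)$. This proves (i) and shows that $\|x_k\|=O(1)$. We now follow the rows of $U$ through the layers.

*Layer 0.* The pre-activations are $O(\delta)$, so none is truncated. The auxiliary coordinates of $x_0$ and $x_1$ vanish.

*Layer 1.* The level is $\delta^2$. The rows (11) have pre-activations $O(\delta^3)$ and are not truncated. For the rows (10),

$$\langle u,Y_1\rangle=\delta^2\frac{N+r}{N+j-\frac12}\pm\eta Y_{1,4}.$$

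The fraction is positive and differs from $1$ by at least $1/(4N)$, whereas $\eta Y_{1,4}=O(\eta^2)$. So exactly the pairs with $r\ge j$ are truncated, with corrections $\langle u,Y_1\rangle-\delta^2$. The auxiliary part of $x_2$ is consequently

$$2\eta^2Y_{1,4}\sum_{r\ge j}(f_r-f_{r+1})=2\eta^2Y_{1,4}\,f_j.$$

*Layer 2.* The level is $1/\mu$, and no row of $U$ is truncated. The auxiliary part of $x_3$ is obtained by applying $\mathrm{Id}-a_2\Gamma-b_2A^TA$ to that of $x_2$. Hence the auxiliary part of $Y_3$ is

$$2\eta^2Y_{1,4}\big(\pi_jf_j+O(N^2\eta^2)\big),$$

with the error measured in norm.

*Layer 3.* The level is $\delta^3$. For the rows (11),

$$\langle u,Y_3\rangle=\delta^3\frac{N+r}{N+i-\frac12}\pm\big(\eta\langle P_r-P_{r+1},Y_3\rangle+\kappa Y_{3,1}\big).$$

The second term is $O(\sqrt N\eta)$, which is less than $\delta^3/(4N)$. So exactly the pairs with $r\ge i$ are truncated. The rows (10) have first entry zero, and we obtain

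$$\begin{aligned}(U^TE_3)_1&=2\kappa\eta\langle P_i,Y_3\rangle+O(N\kappa^2)\\&=\lambda^{l-11J}\big(p_{ij}+O(N^3\eta^2)\big)+O(N\kappa^2).\end{aligned}$$

*Later layers.* There are $O(J)$ of them, all with level at least $\rho$. Each entry of $\zeta^U$ starts with modulus at most $\delta^3$ and moves by $O(\delta)$ per layer. Since $J\delta$ is small, no further truncation occurs.

Thus $(U^TE_k)_1=0$ for $k\ne3$. Statement (ii) follows from (13), because $\kappa^2=\eta^{12}$ and $\lambda^{l-11J}\le\eta^{10}$. ∎

### D. Shattering at a Constant Scale

**Proposition V.5.** *There are constants $c_0,C_0>0$ such that the following holds whenever $C_0\log(NL)\le L^*\le L$. There exist an admissible $L$-layer schedule with $L_{\rm eff}\le L^*$, a number $\varepsilon_0>0$, a vector $v\in\ker A$ of norm $\vartheta$, and points $x^{(1)},\dots,x^{(M)}$ with*

$$M\ge c_0NnL^*,\qquad\|x^{(t)}\pm v\|\le B,\qquad\|Ax^{(t)}\|\le B,$$

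*that have the following property. For every $\varepsilon\in[0,\varepsilon_0]$ and every $\omega\in\{\pm1\}^M$, some $h_\omega\in\mathcal H^L$ satisfies*

$$\|h_\omega(Ax^{(t)})-(x^{(t)}+\omega_tv)\|\le\tfrac23\vartheta\qquad(t\in[M]).\tag{14}$$

*Unlike the constants, $\varepsilon_0$ may depend on $A,N,L,L^*$.*

*Proof.* Take $J=\lfloor L^*/(2C_2)\rfloor$. For large $C_0$, this is at least $C_1\log N$. Let $v=-\vartheta e_n$. The points are $\bar x+4v$, where $\bar x$ runs through the $M=N'n'J$ inputs of Lemma V.4. Since $\vartheta\le\nu/100$, the vectors $x^{(t)}\pm v$ have norm at most $5\nu$. This gives both norm bounds.

*Encoding.* Fix signs $\omega_{ijl}$. By (P1), we can pull $w^*$ back through any sequence of branches. For each $(i,j)$ we thus find $w_{ij}\in I_-$ with

$$F^l(w_{ij})\in I_{\omega_{ijl}}\quad(l\in[J]),\qquad F^{J+1}(w_{ij})=w^*.$$

Set $p_{ij}=w_{ij}-w^*$, and use the operator $W(P)$.

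*Decoding.* Consider the input $(i,j,l)$ and put $p=\lambda^{l-11J}p_{ij}$. For $0\le q\le11J-l$, the point

$$\hat w_q:=F^q(w^*+p)=w^*+\lambda^qp$$

lies between $w^*$ and $w_{ij}$. It equals $w_{ij}$ when $q=11J-l$. Continuing the orbit, we find

$$\hat w_{11J}=F^l(w_{ij})\in I_{\omega_{ijl}}.$$

By (P2), each of $w^\circ,\hat w_1,\dots,\hat w_{11J}$ lies at least $\nu/10$ inside its interval.

Put $\Delta=N^3\eta^{12}$. A layer (7) is Lipschitz with constant $O(1)$. By Lemma V.4, the register state after the layers (9) is therefore $(w^\circ+p,\xi^\circ)+O(\Delta)$, and it satisfies $\|\xi\|_\infty\le\rho$. Since $|p|\le\eta^{10}$, Lemmas V.2(i) and V.3 show that the first period ends with $w=\hat w_1+O(\Delta)$ and $\xi=-\rho\mathbf 1$.

As long as the error in $w$ is below $\nu/10$, each further period multiplies it by at most $\lambda$ and adds $O(\Delta)$. By induction, the error after $q\le11J$ periods is

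$$O(\lambda^q\Delta)=O(N^3\eta)<\nu/10.$$

Hence the readout starts with $w\in I_{\omega_{ijl}}$. By Lemmas V.2(ii) and V.4(i), $x_{L_0}$ is within $0.6\,\vartheta$ of $\bar x+(4+\omega_{ijl})v$. This target lies in the ball of radius $B$, so $\psi$ does not increase the distance.

*Completing the schedule.* For $L_0\le k\le L$, take $t_k^1=t_k^2=\theta_k=\theta$, so that $a_k=b_k=1/\mu$. With $a_k,b_k$ held fixed, (1)–(3) depend continuously on $(\theta,\varepsilon)\in[0,1]\times[0,\infty)$. At $\theta=0$, the added layers leave $u_k$ and $x_k$ unchanged. Only finitely many operators and inputs are involved, so (14) holds for a sufficiently small $\theta>0$ and all sufficiently small $\varepsilon$.

Finally, in (4) use singletons for the first $L_0$ layers and one interval for the rest. This gives $L_{\rm eff}\le L^*/2+\log(1+L)\le L^*$. ∎

### E. Matching Generalization Error Bounds

**Theorem V.6.** *Let $N>n\ge16$, $m<n$ and $\Lambda^2\le\mu$. Let $A$ have $\|A\|^2\le\mu$ and at least four singular values that are at least $1$. There are $c_1,C_0>0$, depending only on $\mu,\Lambda,B$, such that the following holds. Whenever $C_0\log(NL)\le L^*\le L$, some admissible $L$-layer schedule with $L_{\rm eff}\le L^*$ has both properties below, for all sufficiently small $\varepsilon\ge0$.*

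*(a) There is a bounded distribution with $y=Ax$ such that, for every $s\ge1$,*

$$\mathbb E\sup_{h\in\mathcal H^L}\big(\mathcal L(h)-\hat{\mathcal L}(h)\big)\ge c_1\min\Big\{1,\sqrt{\frac{NnL^*}{s}}\Big\}.$$

*(b) Let $s\le c_1NnL^*$. For every learning rule, possibly randomized and returning an arbitrary decoder $\hat h$, there is a bounded distribution with $y=Ax$ such that*

$$\mathbb E\,\mathcal L(\hat h)-\inf_{h\in\mathcal H^L}\mathcal L(h)\ge c_1.$$

*Proof.* We apply standard arguments to the points of Proposition V.5.

(a) Draw $t\in[M]$ and $S\in\{\pm1\}$ uniformly and independently, and set $x=x^{(t)}+Sv$. Then $y=Ax^{(t)}$, and the loss equals

$$\|h(y)-x^{(t)}\|^2+\vartheta^2-2S\langle h(y)-x^{(t)},v\rangle.$$

Let $Z_t$ be the sum of the signs of the training samples with index $t$. Put $\omega_t=\operatorname{sign}Z_t$, breaking ties with fair coins. Given the sampled indices, $\omega$ is uniformly distributed, so it is independent of them. For $h=h_\omega$, the first two terms of the loss therefore contribute nothing to the expected gap.

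The third term has true mean zero. By (14), $\omega_t\langle h_\omega(Ax^{(t)})-x^{(t)},v\rangle\ge\vartheta^2/3$. Hence

$$\mathbb E\big(\mathcal L(h_\omega)-\hat{\mathcal L}(h_\omega)\big)\ge\frac{2\vartheta^2M}{3s}\,\mathbb E|Z_1|.$$

With $q=s/M$, we have $\mathbb EZ_1^2=q$ and $\mathbb EZ_1^4\le q+3q^2$. Hölder's inequality gives $\mathbb E|Z_1|\ge q/\sqrt{1+3q}$. The expected gap is thus at least $\frac13\vartheta^2\min\{1,\sqrt{M/s}\}$.

(b) Draw $\omega$ uniformly, and consider the distribution of $x=x^{(t)}+\omega_tv$ with $t$ uniform. By (14), $\mathcal L(h_\omega)\le\frac49\vartheta^2$. If $s\le M/4$, a test index is absent from the training sample with probability at least $3/4$. Its sign is then independent of the prediction, so the conditional expected loss is at least $\vartheta^2$. The excess loss, averaged over $\omega$, is at least $(\frac34-\frac49)\vartheta^2$. Some $\omega$ attains at least this average. ∎

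**Corollary V.7.** *Let $A,N,n$ be as in Theorem V.6, let $L\ge C_0\log(NL)$, and let $\varepsilon$ be sufficiently small. Up to constants depending only on $\mu,\Lambda,B$, the largest value of $\mathbb E\sup_{h}|\mathcal L(h)-\hat{\mathcal L}(h)|$ over admissible schedules and bounded distributions is*

$$\min\Big\{1,\sqrt{\frac{NnL}{s}}\Big\}.$$

*Moreover, there is a schedule for which learning to a small constant excess loss takes $\Theta(NnL)$ samples, while a permutation of its layers takes $O(Nn\log L)$.*

*Proof.* Combine Theorem IV.4, the trivial bound $4B^2$, and Theorem V.6 with $L^*=L$. Empirical risk minimization has excess loss at most twice the uniform deviation, which gives the upper bounds on the number of samples. For the last claim, keep layer $0$ in place and sort the other layers by $r_k$. This preserves admissibility and gives $L_{\rm eff}\le\log(2L)$. ∎

**Comparison with related work.** Theorem IV.4 contains the rate of [2], and for monotone ratios it reaches the logarithmic depth dependence known for ISTA [4]. Corollary V.7 shows that, under the hypotheses of [2] alone, none of the factors $N$, $n$, $L$ can be improved. The product of parameter count and depth, familiar from unconstrained networks [11]–[14], is attained here at a constant scale and with $\Lambda$ equal to any prescribed small constant.

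## VI. Conclusion and Future Work

The ratio of DECONET's two step sizes governs its worst-case dependence on depth. A monotone ratio costs at most a logarithmic factor in the number of samples. An oscillating ratio can let the network use a number of bits per weight proportional to its depth. The effective depth interpolates between these cases and can be computed before training.

Our lower bound concerns the worst schedule of a given effective depth and the worst distribution. It uses exact arithmetic and some exponentially small weights, and it does not predict the behavior of gradient training on natural images. Two questions remain open. The first is whether arbitrarily small oscillations of the ratio already force linear growth in $L$. The second concerns variants of DECONET in which the truncation level does not follow the step size. The proof of Theorem IV.4 applies to them unchanged, but the construction in Section V uses the moving level.
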